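# The cost of sharing a vehicle type: a limit law for random robust vehicle routing with budgeted uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract**

With budgeted demand uncertainty, the robust Capacitated Vehicle Routing Problem (CVRP) can be rewritten as a deterministic problem with many vehicle types. The capacity inequalities of Pessoa, Poss, Sadykov and Vanderbeck (2018) charge each customer for the type that suits it best, although the customers of a route must share one type. We ask what this sharing costs, and we answer for random instances in the Euclidean plane with a free fleet size. Positions and deviations have a positive continuous density, nominal demands are a continuous function of the deviations, and the budget is a fixed, sufficiently small fraction of the capacity $C$. For $n$ customers and $n^{1/5}\ll C\ll n^{1/2}$, the optimal cost exceeds the radial bound implied by these inequalities by $(J+o(1))\,n^{2/3}C^{-1/3}$ in probability, where $J>0$ is an integral of Beardwood–Halton–Hammersley type. With deterministic demands, the corresponding term is of smaller order. In the same setting, an order of $(n/C^2)^{1/3}$ vehicle types is necessary and sufficient to reach this order of excess. The set-partitioning relaxation captures a positive fraction of the new term, whereas the two-index relaxation captures a vanishing fraction, even with the strongest possible capacity inequalities.

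*Keywords:* robust optimization, vehicle routing, capacity inequalities, probabilistic analysis

## 1. Introduction

In the robust CVRP, every route must respect the vehicle capacity for all demand vectors of an uncertainty set. Gounaris et al. (2013) attacked this problem with a two-index formulation and robust rounded capacity inequalities. Pessoa et al. (2018) obtained much better computational results by combining set partitioning with the decomposition of Bertsimas and Sim (2003). In their reformulation, each value $\theta$ of a dual variable defines a vehicle type, with its own capacity and its own deterministic demands. They also derive stronger capacity inequalities, in which each customer is counted for the smallest fraction of a vehicle that it can occupy, over all types.

This last bound lets each customer choose its own type. Under the budgeted polytope, however, the best type depends on the customer's deviation, and a route has a single type. A route through neighbouring customers wastes capacity, and a route through customers with similar deviations travels farther. We ask how much the best compromise costs, and how many vehicle types it uses.

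We study the question on random Euclidean instances. Beardwood et al. (1959) proved that a shortest tour through $n$ uniform points of the unit square has length asymptotic to $\beta_{\rm TSP}\sqrt n$. For the deterministic CVRP, Haimovich and Rinnooy Kan (1985) introduced the radial bound and showed that, with unit demands, the optimum exceeds it by at most one such tour. Daganzo (1984) gave a heuristic formula for this second term. Bompadre et al. (2007), Mathieu and Zhou (2021) and Nie and Zhou (2023) improved the lower bounds in order to obtain better approximation ratios. For a fixed capacity and random unsplittable demands, Bramel et al. (1992) expressed the leading term through a bin packing constant. They also found an error of order $n^{2/3}$ for uniform demands, caused by the need to pair customers of complementary sizes. This is the closest precedent of our result, but that packing effect fades when routes are long. Legault et al. (2025) study the leading term under stochastic demands. We know of no asymptotic analysis of the robust CVRP.

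The order of magnitude of the answer is easy to guess. If the customers are split into $t$ strata according to their deviations, the wasted capacity costs about $n/(Ct)$ and the $t$ tours cost about $\sqrt{tn}$. These terms balance at $n^{2/3}C^{-1/3}$. The main difficulty is to prove that the rescaled cost converges. Routes collect customers on their way from and to the depot, so the local problem is a directed one, and the usual subadditive patching does not apply directly.

Under the assumptions (H1)–(H3) of Section 2, our contributions are the following.

1. We prove a limit law for the excess of the optimal cost over the radial bound. The limit involves one universal function of the ratio $\rho$ between the budget and the route size. This function has the order $(\rho(1-\rho))^{1/3}$.
2. We determine, up to constant factors, the expected excess when only $t$ vehicle types may be used.
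3. We show that the set-partitioning relaxation captures a positive fraction of the excess without any cut.
4. We show that the two-index relaxation misses the leading term with the inequalities of Gounaris et al. (2013), and finds it with those of Pessoa et al. (2018). No further strengthening of the right-hand sides lets it capture a positive fraction of the excess.

Section 2 presents the model and states the limit law. Section 3 treats the set-partitioning formulation and the number of types, and Section 4 the capacity inequalities. Section 5 constructs the limit function, and Section 6 concludes. The longer proofs and three examples are given in the appendix.

## 2. Robust model

### 2.1. Random instances

The depot is the origin of $\mathbb R^2$ and costs are Euclidean distances. Customer $i\in\{1,\dots,n\}$ has position $x_i$, nominal demand $\bar d_i$ and deviation $\hat d_i$. A route is feasible if its load is at most $C$ for every demand vector in

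$$\mathcal D^{card}=\Big\{d \;\Big|\; d_i=\bar d_i+\eta_i\hat d_i,\ \ \sum_i\eta_i\le\Gamma,\ \ 0\le\eta\le1\Big\}.$$

We denote by OPT the minimum cost of a set of feasible routes serving all customers. Unlike Pessoa et al. (2018), we leave the number of vehicles free. We make three assumptions, in which $f$, $a$ and $\gamma$ do not depend on $n$.

* **(H1)** The pairs $(x_i,\hat d_i)$ are independent, with a density $f$ that is continuous and positive on $A\times I$ and zero elsewhere. Here $A\subset\mathbb R^2$ is compact and convex, and $I=[h_-,h_+]\subset\mathbb R_+$.
* **(H2)** We have $\bar d_i=a(\hat d_i)$ for a continuous positive function $a$. Moreover, $\Gamma=\gamma C$ with $\gamma>0$ and $\gamma(a(h)+h)<1$ on $I$.
* **(H3)** The capacity $C=C(n)$ satisfies $C/n^{1/5}\to\infty$ and $C/n^{1/2}\to0$.

Assumption (H2) allows unit nominal demands, as well as deviations proportional to the nominal demands. Its inequality says that $\Gamma$ copies of a customer at peak demand do not fill a vehicle.

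Throughout, $n$ is large, and the constants hidden in $O(\cdot)$ and $\asymp$ depend only on $f$, $a$ and $\gamma$. We set

$$\delta=(C^2/n)^{1/3},\qquad \mathcal E=n^{2/3}C^{-1/3}=n\delta/C=\sqrt{n/\delta}.$$

By (H3), $\delta\to0$ and $\sqrt n+n/C^2=o(\mathcal E)$.

### 2.2. Vehicle types and the excess of a route

Let $d_i^\theta=\bar d_i+(\hat d_i-\theta)_+$. A route $R$ *has type* $\theta\in[0,h_+]$ if $\sum_{i\in R}d_i^\theta\le C-\Gamma\theta$. By linear programming duality, every route that has a type is feasible, and every feasible route has a type in $\Theta=\{0,\hat d_1,\dots,\hat d_n\}$ (Bertsimas and Sim 2003; Pessoa et al. 2018, Section 2.2). Define

$$w(h)=\frac{a(h)}{1-\gamma h},\qquad \rho(h)=\gamma w(h)\in(0,1),\qquad \psi_\rho(z)=\max\{(1-\rho)z,\,-\rho z\},$$

and write $w_i=w(\hat d_i)$, $\rho_i=\rho(\hat d_i)$ and $w(S)=\sum_{i\in S}w_i$. A vehicle holds about $C/w(h)$ customers of deviation $h$, so $\rho(h)$ is the ratio of $\Gamma$ to the size of such a route. Treating the cases $\theta\le\hat d_i$ and $\theta\ge\hat d_i$ separately, one finds

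$$\frac{d_i^\theta}{1-\gamma\theta}=w_i+\frac{\psi_{\rho_i}(\hat d_i-\theta)}{1-\gamma\theta}.\tag{1}$$

Hence $w_i/C=\min_{\theta\in\Theta}d_i^\theta/(C-\Gamma\theta)$ is the modified demand of Pessoa et al. (2018). Moreover, $R$ has type $\theta$ if and only if

$$w(R)+\Psi_R(\theta)\le C,\qquad\text{where }\ \Psi_R(\theta)=\frac1{1-\gamma\theta}\sum_{i\in R}\psi_{\rho_i}(\hat d_i-\theta).\tag{2}$$

In particular, a feasible route has $O(C)$ customers. The *radial bound*, and the *excess* of a route $R$ of length $c_R$, are

$$\mathrm{RAD}=\frac2C\sum_{i=1}^nw_i|x_i|,\qquad e_R=c_R-\frac2C\sum_{i\in R}w_i|x_i|.$$

The cost of a solution is RAD plus the excesses of its routes. We also use

$$D_R=\frac{\sum_{i\in R}w_i|x_i|}{w(R)},\qquad \omega=\frac{\min_Iw}{\max_Iw},\qquad \mu=\min_I\min\{\rho,1-\rho\}>0 .$$

**Lemma 1.** *Let $R$ have type $\theta$, number its customers $1,\dots,q$ in the order of visit, and let $\alpha_l=1-2(w_1+\dots+w_l)/w(R)$. Then*

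$$e_R=\sum_{l=1}^{q-1}\Big[|x_{l+1}-x_l|-\alpha_l\big(|x_{l+1}|-|x_l|\big)\Big]+2D_R\Big(1-\frac{w(R)}C\Big).\tag{3}$$

*The $l$th bracket is at least $(1-|\alpha_l|)\,|x_{l+1}-x_l|\ge0$, and the last term is at least*

$$\frac{2D_R}C\,\Psi_R(\theta)\ \ge\ \frac{2\mu D_R}C\sum_{i\in R}|\hat d_i-\theta|.\tag{4}$$

*Proof.* Summation by parts gives $\sum_l\alpha_l(|x_{l+1}|-|x_l|)=2D_R-|x_1|-|x_q|$, so the brackets add up to $c_R-2D_R$. This proves (3). The two bounds follow from the triangle inequality and from (2). □

Related comparisons between a route and its share of the radial bound appear in Blauth et al. (2020) and Mathieu and Zhou (2021).

Note that $D_R$ is at least $\omega$ times the unweighted mean of $|x_i|$ over $R$. Therefore,

$$D_R<\omega s/2\quad\Longrightarrow\quad\text{more than half of the customers of }R\text{ satisfy }|x_i|\le s.\tag{5}$$

### 2.3. The limit law

For a continuous function $b$ on $(0,1)$, let

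$$J(b)=\int_{A\times I}b(\rho(h))\left(\frac{2|x|}{1-\gamma h}\right)^{1/3}f(x,h)^{2/3}\,dx\,dh .$$

**Theorem 1.** *There is a continuous function $\beta$ on $(0,1)$, independent of $f$, $a$, $\gamma$ and $C$, such that under (H1)–(H3)*

$$\frac{\mathrm{OPT}-\mathrm{RAD}}{n^{2/3}C^{-1/3}}\longrightarrow J(\beta)$$

*in $L^2$, and hence in probability. For an absolute constant $c_0>0$,*

$$c_0\,\big(\rho(1-\rho)\big)^{1/3}\le\beta(\rho)\le\tfrac32\,\beta_{\rm TSP}^{2/3}\,\big(\rho(1-\rho)\big)^{1/3}.$$

The factors $n^{2/3}$ and $f^{2/3}$ are those of the travelling salesman problem in dimension three: the deviation acts as a third coordinate. The proof is given in Section 5. Appendix B shows that neither limit in (H3) can be dropped, and that a partition polytope with a fixed number of parts does not produce such a term.

## 3. Set partitioning formulation and the number of types

### 3.1. Stratified tour partitioning

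We use the following form of tour partitioning (Haimovich and Rinnooy Kan 1985, Altinkemer and Gavish 1987). Take a tour from the depot whose customers have sizes $b_i\le C'$. Lay the sizes end to end, and place marks at spacing $C'$ with a uniform random offset. Then insert a visit to the depot just before each marked customer. Customer $i$ is marked with probability $b_i/C'$, the insertion costs at most $2|x_i|$, and every resulting route has total size at most $C'+\max_ib_i$.

**Lemma 2.** *For every integer $t\ge1$, any $N$ customers in $A\times I$ can be served with at most $t$ types and total excess $O\big(N/(Ct)+\sqrt{tN}+N/C^2\big)$. For a suitable $t$, this is $O\big(N^{2/3}C^{-1/3}+\sqrt N+N/C^2\big)$.*

*Proof.* Split $I$ into $t$ equal intervals and group the customers accordingly. Give each non-empty group its smallest deviation as type. A group of $N'$ customers has a tour from the depot of length $O(\sqrt{N'})$ (Few 1955), and these lengths add up to $O(\sqrt{tN})$.

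Partition each tour with the sizes (1), which are $b_i=w_i+O(1/t)$, and with $C'=C-\max_i b_i$. The routes are feasible by (2). The expected cost of the insertions is at most

$$\frac2{C'}\sum_ib_i|x_i|=\frac2C\sum_iw_i|x_i|+O\Big(\frac N{Ct}+\frac N{C^2}\Big).$$

The last claim follows with $t=\lceil(N/C^2)^{1/3}\rceil$. □

In particular, $\mathrm{OPT}-\mathrm{RAD}=O(\mathcal E)$ for every realization.

### 3.2. Lower bounds

Let $\mathrm{OPT}_t$ be the minimum cost of a solution that uses at most $t$ types, chosen after the instance is known. Let

$$\mathrm{SP}=\min\Big\{\sum_Rc_R\lambda_R\ \Big|\ \sum_{R\ni i}\lambda_R=1\ \text{ for all } i,\ \ \lambda\ge0\Big\}$$

be the set-partitioning bound, where $R$ ranges over the feasible elementary routes.

**Theorem 2.** *Assume (H1)–(H3).*

*(a) There is $c>0$, depending only on $f$ and $\omega$, such that $\mathbb E(\mathrm{SP}-\mathrm{RAD})\ge c\,\mu^{1/3}\mathcal E$ for large $n$.*

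*(b) For every sequence of integers $t=t(n)\ge1$, we have $\mathbb E(\mathrm{OPT}_t-\mathrm{RAD})\asymp\mathcal E\,\big(1+\frac1{t\delta}\big)$.*

The proof is in Appendix A.1. Although $\Theta$ has $n+1$ elements, an order of $1/\delta=(n/C^2)^{1/3}$ of them is thus necessary and sufficient for an expected excess $O(\mathcal E)$.

## 4. Capacity inequalities

Given a function $r$ on sets of customers, let $\mathrm{LP}(r)$ be the minimum cost of a vector $y\ge0$ on the arcs such that each customer has in-degree and out-degree one and

$$\sum_{i\notin S}\sum_{j\in S}y_{ij}\ge r(S)\qquad\text{for every non-empty set $S$ of customers.}$$

We compare three right-hand sides. Gounaris et al. (2013) use $\tilde r(S)=\lceil\max_{d\in\mathcal D^{card}}\sum_{i\in S}d_i/C\rceil$. Pessoa et al. (2018) use $\max\{\lceil\dot r\rceil,\tilde r\}$, where $\dot r(S)=w(S)/C$ when all types of $\Theta$ are kept. The strongest choice is $r^{\rm bp}(S)$, the minimum number of feasible routes that serve $S$.

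**Theorem 3.** *Under (H1)–(H3), every realization satisfies*

$$\mathrm{LP}(\tilde r)=\frac2C\sum_i\bar d_i|x_i|+O(\sqrt n)$$

*and*

$$\mathrm{RAD}\le\mathrm{LP}\big(\max\{\lceil\dot r\rceil,\tilde r\}\big)\le\mathrm{LP}(r^{\rm bp})\le\mathrm{RAD}+O\big(\sqrt n+n/C^2\big).$$

The proof is in Appendix A.2. By the first statement, $\mathrm{LP}(\tilde r)/\mathrm{OPT}$ tends in probability to $\int|x|\,a f\big/\int|x|\,w f$, which is smaller than one. By the second, the inequalities of Pessoa et al. (2018) bring this ratio to one. It also shows that better right-hand sides can only add $o(\mathcal E)$ to the two-index bound, so they close a vanishing fraction of its remaining gap.

## 5. The limit function

Identity (3) says that a step costs its length minus a multiple of its radial component. The multiplier falls from $1$ to $-1$ as the vehicle fills up. We discretize this multiplier into stages and the type into levels, and we obtain a problem on a box of fixed size. The use of ports and random shifts is borrowed from Arora (1998), and paths that end on the boundary of a box are standard in the theory of Euclidean functionals (Yukich 1998).

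From now on, $B$ is a large integer. Constants do not depend on $B$ unless we write $O_B(\cdot)$, and $o(\cdot)$ refers to $n\to\infty$ with $B$ fixed.

### 5.1. The block problem

Fix $\rho\in(0,1)$, let $K=B^3$, and let $L\ge K$ be an integer to be chosen. The *block* is $Q=[0,L]\times[0,KL]\times[0,K]$, with coordinates $(u,v,z)$ and volume $V=K^2L^2$. Its *base* is its projection on the $(u,v)$-plane. The *ports* are the points of the base with $u\in\{0,L\}$ and $v\in(L/K)\mathbb Z$.

A *class* $\sigma=(j,\zeta)$ consists of a *stage* $j\in\{1,\dots,B-1\}$ and a *level* $\zeta\in[0,K)\cap\frac1B\mathbb Z$. For a planar vector $\Delta=(\Delta_u,\Delta_v)$, let

$$g_j(\Delta)=|\Delta|-\Big(1-\frac{2j}B\Big)\Delta_u,\qquad\text{so that}\qquad\frac2B|\Delta|\le g_j(\Delta)\le2|\Delta|.\tag{6}$$

A *scheme* for a finite set $X\subset Q$ is a finite family of directed polygonal paths in the base, each going from a port to a port. Each path has a class and *serves* some points of $X$ whose projections lie on it. No point is served twice. A path of class $(j,\zeta)$ pays $g_j$ for each of its segments and $\psi_\rho(z-\zeta)$ for each point $(u,v,z)$ that it serves. The *divergence* of class $\sigma$ at port $p$ is the number of its paths that start at $p$, minus the number that end there.

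A *profile* $\tau=(N,\phi)$ consists of integers $0\le N_\sigma\le2V$ and $|\phi_{\sigma p}|\le V^2$, with $\sum_p\phi_{\sigma p}=0$ for every $\sigma$. Let $F(X,\tau)$ be the minimum, over the schemes with divergences $\phi$, of

$$\text{cost of the scheme}+K\sum_\sigma\big(N_\sigma-\text{number of points served in class }\sigma\big)_+ .$$

Let $\bar F(\tau)=\mathbb EF(X,\tau)$, where $X$ is a Poisson process of unit intensity on $Q$.

**Lemma 3.** *One can choose $L$, depending only on $B$, so that $\mathbb E\max_\tau|F(X,\tau)-\bar F(\tau)|\le V/B$.*

*Proof.* Adding a point to $X$ does not increase $F$, and decreases it by at most $K$. Given $|X|=q$, the bounded differences inequality (McDiarmid 1989) shows that $F(X,\tau)$ is sub-Gaussian around its conditional mean, with variance parameter $O(qK^2)$. This conditional mean is a $K$-Lipschitz function of $q$. The logarithm of the number of profiles is $O_B(\log V)$. Hence the expectation in the statement is $O_B(\sqrt{V\log V})$, uniformly in $\rho$, and it suffices to take $L$ large. □

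We fix such an $L$. A *plan* is a random profile $\tau=(N,\phi)$. With $\nu_\zeta=\min_j\mathbb EN_{(j,\zeta)}$, its *value* is

$$\frac1V\Big[\mathbb E\bar F(\tau)+\sqrt B\,\Big(V-(B-1)\sum_\zeta\nu_\zeta\Big)_+\Big].\tag{7}$$

The second term requires almost all points to be served, with equally many in each stage at every level.

Let $\beta_B(\rho)$ be the minimum value of a plan. The zero profile gives $\beta_B\le\sqrt B$. Since all costs are non-negative, for $k\ge1$ we have

$$\psi_{\rho'}\le k\,\psi_\rho\quad\Longrightarrow\quad\beta_B(\rho')\le k\,\beta_B(\rho).\tag{8}$$

In particular, $\beta_B$ is continuous and $\beta_B(\rho)\le2\beta_B(1/2)$.

### 5.2. From blocks to routes

Let $\xi_n=\mathbb E(\mathrm{OPT}-\mathrm{RAD})/\mathcal E$. The two propositions below assume (H1)–(H3) and are proved in Appendices A.3–A.5.

**Proposition 1.** $\liminf_n\xi_n\ge J(\beta_B)-O(B^{-1/2})$.

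For $\rho\in(0,1)$, the *reference instance* has $A=[0,1]^2$, $I=[0,1/2]$, constant $f$, $\gamma=1$ and $a(h)=\rho(1-h)$. It satisfies (H1) and (H2), with $\rho(h)\equiv\rho$ and $\omega=1$. Applying Proposition 1 and Lemma 2 to it with $\rho=1/2$, and then using (8), we obtain

$$\sup_{B,\rho}\beta_B(\rho)<\infty.\tag{9}$$

This bound is used in the proof of the converse inequality.

**Proposition 2.** $\limsup_n\xi_n\le J(\beta_B)+O(B^{-1/3})$.

*Proof of Theorem 1.* The two propositions give

$$\limsup_BJ(\beta_B)\le\liminf_n\xi_n\le\limsup_n\xi_n\le\liminf_BJ(\beta_B),$$

so $\xi_n$ and $J(\beta_B)$ converge to the same limit. On the reference instance, $J(\beta_B)$ is a fixed positive multiple of $\beta_B(\rho)$. Hence $\beta(\rho)=\lim_B\beta_B(\rho)$ exists, and it is continuous by (8). By (9) and dominated convergence, $\xi_n\to J(\beta)$ on every instance.

Adding a customer raises OPT by an amount between $0$ and $2\max_A|x|$, and it raises RAD by $O(1/C)$. By the bounded differences inequality, the variance of $\mathrm{OPT}-\mathrm{RAD}$ is $O(n)=o(\mathcal E^2)$. This proves the convergence in $L^2$.

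The lower bound on $\beta$ follows from Theorem 2(a) on the reference instance, where $\mu\ge\rho(1-\rho)$.

For the upper bound, modify the reference instance so that $I=[0,\eta]$ and $A$ is a square of side $\eta$ centred at distance $1/2$ from the depot. Then $J(\beta)=(1+O(\eta))\,\eta\,\beta(\rho)$. Run the construction of Lemma 2 with $t=\lceil k/\delta\rceil$ groups and shortest tours. Place each type so that a fraction $\rho$ of its interval lies above it. The mean of $\psi_\rho(\hat d_i-\theta)$ is then $\rho(1-\rho)\eta/(2t)$. By the theorem of Beardwood et al. (1959), the expected excess is at most

$$(1+O(\eta)+o(1))\,\eta\,\mathcal E\Big(\beta_{\rm TSP}\sqrt k+\frac{\rho(1-\rho)}{2k}\Big).$$

The constants in both terms $O(\eta)$ are absolute. Take $k=(\rho(1-\rho)/\beta_{\rm TSP})^{2/3}$, let $n\to\infty$, and then let $\eta\to0$. □

## 6. Conclusion

Under (H1)–(H3), the modified demands of Pessoa et al. (2018) give the leading term of the optimal cost. The next term is due to the obligation to share a vehicle type, and it obeys a three-dimensional limit law. The set-partitioning relaxation captures a positive fraction of this term, and capacity inequalities in the two-index formulation do not.

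We have determined $\beta$ only up to a constant factor. We also leave open the exact fraction of the excess that the set-partitioning bound captures, and the limit law when nominal demands are not a function of the deviations.

## Appendix A. Missing proofs

### Appendix A.1. Proof of Theorem 2

*(a)* Choose $s$ such that $\pi s^2(|I|+2)\max f=\omega/8$. Call customer $i$ *crowded* if $|x_i|\le s$, or if another customer $i'$ satisfies

$$|x_i-x_{i'}|\le s\mu^{1/3}\delta/C\qquad\text{and}\qquad|\hat d_i-\hat d_{i'}|\le\mu^{-2/3}\delta .$$

Since $n\delta^3=C^2$, a customer is crowded with probability at most $\omega/8$. Let $k_R$ be the number of crowded customers of $R$, and let $\chi=\omega s\mu^{1/3}\delta/(2C)$. We claim that every feasible route satisfies

$$e_R\ge\chi\,\big(\omega|R|/4-k_R\big).\tag{A.1}$$

If $D_R<\omega s/2$, the right-hand side is negative by (5). Assume therefore that $D_R\ge\omega s/2$. If $|R|<4/\omega$, then $w(R)\le C/2$, and (3) gives $e_R\ge D_R\ge\chi$, which suffices.

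Now let $|R|\ge4/\omega$. The multipliers $\alpha_l$ go from $1$ to $-1$ in steps of at most $2/(\omega|R|)$. So at least $\omega|R|/2-1\ge\omega|R|/4$ indices $l$ satisfy $|\alpha_l|\le1/2$. Consider such an index whose customer is not crowded. If $|x_{l+1}-x_l|>s\mu^{1/3}\delta/C$, the $l$th bracket of (3) is at least $\chi$. Otherwise $|\hat d_l-\hat d_{l+1}|>\mu^{-2/3}\delta$, and customers $l$ and $l+1$ together contribute at least $2\chi$ to (4). Each customer is used for at most two indices, so (A.1) follows.

Multiply (A.1) by $\lambda_R$, sum over $R$, and take expectations. This gives

$$\mathbb E(\mathrm{SP}-\mathrm{RAD})\ge\frac{\chi\,\omega n}8=\frac{\omega^2s}{16}\,\mu^{1/3}\mathcal E.$$

*(b)* The upper bound is Lemma 2 with $\min\{t,\lfloor1/\delta\rfloor\}$ types. For $t\ge1/\delta$, the lower bound follows from (a).

Let $t<1/\delta\le n^{1/3}$, and split $I$ into $kt$ equal intervals, where $k$ is a large constant. By Chernoff's bound, with probability tending to one each interval contains $O(n/(kt))$ deviations. Whatever the $t$ types, at most $3t$ intervals are at distance less than $|I|/(kt)$ from one of them. For $k$ large, these intervals hold at most $n/4$ customers.

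By (5), there is a constant $s'>0$ such that, with probability tending to one, the routes with $D_R<s'$ hold at most $n/4$ customers in any solution. Each of the remaining customers, of which there are at least $n/2$, contributes at least $2\mu s'|I|/(Ckt)$ to (4). The excess is thus at least of order $n/(Ct)=\mathcal E/(t\delta)$. □

### Appendix A.2. Proof of Theorem 3

*Lower bounds.* Suppose that $r(S)\ge\sum_{i\in S}b_i/C$ for all $S$. An arc $(i,j)$ costs at least $\big||x_i|-|x_j|\big|$, and the flow leaving a set of customers equals the flow entering it. Integrating the inequalities of the sets $\{i:|x_i|>s\}$ over $s>0$ gives $\mathrm{LP}(r)\ge\frac2C\sum_ib_i|x_i|$. We apply this with $b_i=\bar d_i$ and with $b_i=w_i$. The middle inequality of the theorem holds because $\lceil\dot r\rceil$ and $\tilde r$ are lower bounds on $r^{\rm bp}$.

*Upper bounds.* Suppose now that, for a constant integer $k\ge1$ and positive sizes $b_i=O(1)$,

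$$r(S)\le\frac1C\sum_{i\in S}b_i+k\ \text{ for all }S,\qquad r(S)\le1\ \text{ if }|S|<4k.\tag{A.2}$$

Colour the customers independently and uniformly with $4k$ colours. For each colour, take a tour from the depot of length $O(\sqrt n)$ and partition it with sizes $b_i$ and spacing $C$. The resulting routes need not be feasible. Let $y$ be their expected arc incidence vector. It satisfies the degree constraints, it enters every non-empty set at least once, and it costs at most $\frac2C\sum_ib_i|x_i|+O(\sqrt n)$.

Let $|S|\ge4k$. Every marked customer of $S$ is entered from the depot, which contributes $\sum_{i\in S}b_i/C$ to the flow entering $S$. On average, at least $4k(1-1/e)\ge2k$ colours meet $S$. For each of them, the first customer of $S$ on the tour is entered from outside $S$, and it is unmarked with probability at least $1/2$. This contributes at least $k$ more, so $y$ is feasible for $\mathrm{LP}(r)$.

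It remains to check (A.2). Its second condition holds for $\tilde r$ and $r^{\rm bp}$ because $C\to\infty$. Since $\Gamma h_+<C$, the first holds for $\tilde r$ with $b_i=\bar d_i$ and $k=2$.

For $r^{\rm bp}$, we use next-fit on sorted customers, in the spirit of Basu Roy et al. (2019). Sort $S$ by deviation and cut it greedily into maximal feasible groups $R_1,\dots,R_m$. For $l<m$, adding the next customer to $R_l$ makes it infeasible. Apply (2) to this enlarged group, with $\theta$ equal to its smallest deviation. We get

$$w(R_l)+O(1)+O(C\Delta_l)>C,$$

where $\Delta_l$ is the range of its deviations. As $\sum_l\Delta_l\le|I|$, summing over $l$ gives $m\le(1+O(1/C))\,w(S)/C+O(1)$. Thus (A.2) holds with $b_i=(1+O(1/C))w_i$. □

### Appendix A.3. Local coordinates

Adding a customer changes $\mathrm{OPT}-\mathrm{RAD}$ by $O(1)$. Replacing the sample by a Poisson process of intensity $nf$ therefore changes the expectation by $O(\sqrt n)=o(\mathcal E)$. We do so in the two proofs below.

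Let $\varepsilon=B^{-2}$. Choose finitely many *cells* $\Omega=\Sigma\times H\subset A\times I$ with disjoint interiors, where $\Sigma$ is a square and $H$ an interval, such that:

* the cells cover $A\times I$ except for a volume of at most $\varepsilon$;
* on each cell, $f$, $|x|$, $w$, $1-\rho$ and $1-\gamma h$ vary by a factor of at most $1+\varepsilon$;
* on each cell, $x/|x|$ varies by at most $\varepsilon$.

This is possible by uniform continuity, after removing a neighbourhood of the depot.

In each cell, fix a point $(x_0,h_0)$ and let $\rho_0=\rho(h_0)$. Let $f_0$ be the maximum of $f$ on the cell in Appendix A.4, and its minimum in Appendix A.5. Set

$$\kappa=\frac{2|x_0|}{C(1-\gamma h_0)},\qquad\ell=\ell_\Omega=\Big(\frac\kappa{nf_0}\Big)^{1/3}=O(\mathcal E/n).$$

The *local coordinates* are $(u,v)=x/\ell$, in an orthonormal frame whose first axis is $x_0/|x_0|$, and $z=\kappa h/\ell$. They turn the intensity $nf_0$ into $1$. The cell gets volume $n_\Omega=nf_0|\Omega|$. For fixed $B$, its width is of order $C/\delta$ and its height of order $1/\delta$. Along a segment in $\Sigma$ with local displacement $\Delta$,

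$$|x|/\ell\ \text{ changes by an amount within }\varepsilon|\Delta|\text{ of }\Delta_u.\tag{A.3}$$

Finally, (8) and the bound $\beta_B\le\sqrt B$ give

$$\sum_\Omega n_\Omega=(1+O(\varepsilon))\,n,\qquad\sum_\Omega\ell_\Omega\, n_\Omega\,\beta_B(\rho_0)=\big(J(\beta_B)+O(1/B)\big)\,\mathcal E.\tag{A.4}$$

### Appendix A.4. Proof of Proposition 1

We turn an optimal solution into a plan for each cell. Fix a type $\theta_R$ for each of its routes.

*Step 1: stages.* Draw $U$ uniformly in $[0,1)$. Give the $l$th customer of a route, and the segment from it to the next customer, the stage

$$j_l=\lfloor B(1-\alpha_l)/2+U\rfloor\in\{0,\dots,B\}.$$

Let $e_R'$ be the right-hand side of (3) with $\alpha_l$ replaced by $1-2j_l/B$. All its terms are non-negative. Since $1-2j_l/B$ has mean $\alpha_l$,

$$\mathbb E\sum_Re_R'=\mathbb E\sum_Re_R=\mathbb E(\mathrm{OPT}-\mathrm{RAD})=O(\mathcal E).$$

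The *core* of a route consists of its stages $1,\dots,B-1$. It has length at most $Be_R'/2$. In each core stage, the customers have total weight $w(R)/B+O(1)$.

*Step 2: assigning routes to cells.* Call a customer of $R$ *matched* if $|\hat d_i-\theta_R|\le\sqrt\delta$. Call $R$ *regular* if

1. $D_R\ge\delta^{1/4}$;
2. $w(R)\ge C/2$;
3. its core has length at most $\sqrt\delta$;
4. at most $\varepsilon|R|$ of its customers are unmatched.

By (5), the routes that violate condition 1 hold $O(n\sqrt\delta)$ customers in expectation. Consider any other irregular route and the first condition that it violates. If this is condition 2, then $e_R'\ge\delta^{1/4}$. If it is condition 3, then $e_R'\ge2\sqrt\delta/B$. If it is condition 4, then $e_R'$ is at least of order $\varepsilon\delta^{3/4}$, by (4). These routes therefore hold $O_B(C\mathcal E\delta^{-3/4})=O_B(n\delta^{1/4})$ customers in expectation. Altogether, irregular routes hold $o(n)$ customers in expectation.

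Assign a regular route to the cell $\Sigma\times H$ if its core lies in the interior of $\Sigma$ and $[\theta_R-\sqrt\delta,\theta_R+\sqrt\delta]\subset H$. This happens as soon as one matched customer of the core lies in the cell at distance more than $2\sqrt\delta$ from its boundary. Matched core customers form at least half of a regular route. Hence the unassigned routes hold $O(\varepsilon n)$ customers in expectation.

On an assigned route, the weights of the matched customers agree up to a factor $1+\varepsilon$. So there is an integer $s_R\ge(1-O(1/B))|R|/B$ such that every core stage contains at least $s_R$ matched customers. Regard each core stage as a path, at level $\kappa\theta_R/\ell$, that serves exactly $s_R$ of them. All these points lie in the cell.

Let $Y_\Omega$ be the number of points served in $\Omega$. Then

$$\mathbb EY_\Omega\le n_\Omega,\qquad\sum_\Omega(n_\Omega-\mathbb EY_\Omega)=O(n/B).\tag{A.5}$$

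Let $W_\Omega$ be the cost of these paths in local coordinates, computed with $g_j$ and $\psi_{\rho_0}$. By (A.3), the quantity $\ell g_j$ for a core segment is at most $1+O(\varepsilon B)$ times the corresponding bracket of $e_R'$. An assigned route has $D_R\ge(1-O(1/B))|x_0|$, because its core lies in $\Sigma$. So (4) bounds the terms $\ell\psi_{\rho_0}$, up to a factor $1+O(1/B)$. We obtain

$$\sum_\Omega\ell_\Omega\,\mathbb EW_\Omega\le(1+O(1/B))\,\mathbb E(\mathrm{OPT}-\mathrm{RAD}).\tag{A.6}$$

*Step 3: cutting into blocks.* Fix a cell. Add independent points to its customers so as to get a Poisson process of unit intensity on $\mathbb R^3$. Tile $\mathbb R^3$ by blocks, with an independent uniform shift. Keep a fixed family of $m$ blocks of the tiling that covers the cell for every shift, with $n_\Omega\le mV=(1+o(1))n_\Omega$. We modify the paths in four ways.

* Put each path in the horizontal layer of blocks that contains its level, and stop serving its points outside this layer. A point is dropped with probability at most its vertical distance to the level, divided by $K$.
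* Round each level down to a level of its layer. This costs at most $1/B$ per served point.
* Cut the paths where they leave the base of a block, and join all ends to nearest ports. A crossing of a side $u=\text{const}$ costs $O(L/K)$, and on average there are at most $1/L$ of them per unit length. A crossing of a side $v=\text{const}$ costs $O(L)$, and on average there are at most $1/(KL)$ per unit length. By (6), the expected total is $O(B/K)\,\mathbb EW_\Omega$. The original ends cost $O_B(1)$ per assigned route, hence $O_B(n/C)=o(n)$ in expectation.
* In a block where more than $2V$ points are served, drop the surplus. Its expectation is at most $\sqrt V$.

The number $Z$ of dropped points satisfies $\mathbb EZ\le\mathbb EW_\Omega/(\mu K)+m\sqrt V$.

Each block $Q$ now carries a scheme for its point set $X_Q$. Let $\tau_Q$ record the numbers of served points and the divergences. Suppose that some divergence exceeds $V^2$ in absolute value. Then more than $V^2$ paths join distinct ports, and the scheme costs at least $2V^2L/(BK)\ge2KV$. In this case, set all divergences of $\tau_Q$ to zero, so that the empty scheme pays at most $2KV$. In both cases, $\tau_Q$ is a profile and $F(X_Q,\tau_Q)$ is at most the cost of the scheme.

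*Step 4: the plan.* Consider the plan $\tau_Q$, where $Q$ is uniform among the $m$ blocks. By Lemma 3,

$$m\,\mathbb E\bar F(\tau_Q)\le(1+O(1/B))\,\mathbb EW_\Omega+O(n_\Omega/B)+o(n).$$

Before points were dropped, all stages served equally many points at each level. Hence $m(B-1)\sum_\zeta\nu_\zeta\ge\mathbb EY_\Omega-B\,\mathbb EZ$. Substituting in (7), and using $K=B^3$, we get

$$n_\Omega\,\beta_B(\rho_0)\le(1+O(1/B))\,\mathbb EW_\Omega+\sqrt B\,(n_\Omega-\mathbb EY_\Omega)+O(n_\Omega/B)+o(n).$$

Multiply by $\ell_\Omega=O(\mathcal E/n)$ and sum over the cells. By (A.4)–(A.6), this gives $J(\beta_B)\le\xi_n+O(B^{-1/2})+o(1)$. □

### Appendix A.5. Proof of Proposition 2

We build routes from a plan in each cell, and we serve the remaining customers with Lemma 2.

Fix a cell and thin its customers to a Poisson process of unit intensity. Take a plan with rational probabilities and value at most $\beta_B(\rho_0)+1/B$, and write it as the uniform distribution on a list $\tau_1,\dots,\tau_M$. Lowering some entries $N_\sigma$ does not increase $\bar F$. We may therefore assume that, for every class $(j,\zeta)$, the entries $N_{(j,\zeta)}$ of the list add up to exactly $M\nu_\zeta$.

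*Step 1: tiles.* The *mirror* of a scheme is obtained by applying $u\mapsto L-u$ and reversing all paths. This maps $(\Delta_u,\Delta_v)$ to $(\Delta_u,-\Delta_v)$, so it preserves the cost. It moves the divergence of each port to the opposite side and changes its sign. The mirrored profile thus has the same value of $\bar F$. Moreover, if a profile and its mirror occupy adjacent blocks in the $u$ direction, in either order, their divergences cancel on the common side.

A *tile* consists of $M$ rows placed side by side in the $v$ direction. Row $i$ is made of $2G$ consecutive blocks in the $u$ direction, which carry alternately $\tau_i$ and its mirror. Here $G$ is a large integer that does not depend on $n$.

In each block, take a scheme that attains $F$. Make each class $\sigma$ serve exactly $N_\sigma$ *slots*, by dropping surplus points or by adding *dummies* at a port. By (7) and (9), per unit volume of a tile:

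* the expected cost is at most $\beta_B(\rho_0)+1/B$;
* the number of slots is at least $1-O(B^{-1/2})$;
* the expected number of dummies is $O(1/K)$.

*Step 2: lanes.* The two corners of the base of a tile with smallest $v$ are its *hubs*. For each class, view its paths as arcs between ports, and add the following arcs.

* Add a closed walk through all ports of the tile. It costs $O(KL)$ per block. There are fewer than $B^2K$ classes, so the total is $O(B^2/L)=O(1/B)$ per unit volume.
* At both ends of the tile, add segments between the ports and the hub of that end, so as to move all divergence to the hubs. Their cost does not depend on $G$. We choose $G$ so that it is at most $1/B$ per unit volume.
* If the hubs then have divergence zero, add a segment from the left hub to the right hub. This is absorbed in the first estimate.

The digraph of class $\sigma$ is now connected. It has a divergence $\Phi_\sigma\ne0$ at the left hub, $-\Phi_\sigma$ at the right hub, and zero elsewhere. The integer $\Phi_\sigma$ depends only on the list of profiles. By Euler's theorem, the digraph splits into $|\Phi_\sigma|$ walks from one hub to the other, all in the same direction. We call them *lanes*. If $\sigma$ has level $\zeta$, its lanes hold $P=2GM\nu_\zeta$ slots in total, whatever its stage. Levels with $P=0$ are ignored.

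*Step 3: assembling the stages.* Fill the cell with tiles, arranged in *tracks*, that is, maximal runs of consecutive tiles in the $u$ direction. They cover a fraction $1-o(1)$ of the cell. Fix a track and a level $\zeta$.

For a class $\sigma=(j,\zeta)$, join the lanes of successive tiles into $|\Phi_\sigma|$ walks along the whole track. Do so from left to right, pairing the walks in increasing order of slots with the next lanes in decreasing order of slots. If two oppositely ordered sequences each have range at most $P$, so does their sum. Hence, at every hub, the numbers of slots accumulated by the walks differ by at most $P$.

Let $T$ be the integer nearest to

$$\frac{(1+3\varepsilon)\,C}{(B-1)\,P\,w(h_0)},$$

so that $T\to\infty$. Call every $T$th hub a *station*, and number the stations consecutively from left to right. Cut the $i$th walk of class $\sigma$ at the stations congruent to $i$ modulo $|\Phi_\sigma|$. Away from the ends of the track, exactly one piece of class $\sigma$ then starts at each station $k$. It ends at station $k+\Phi_\sigma$. It spans $T|\Phi_\sigma|$ tiles, so by the balance of the walks it holds between $(T-2)P$ and $(T+2)P$ slots.

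From each station, follow the piece of stage $1$ that starts there, then the piece of stage $2$ that starts where the first one ends, and so on up to stage $B-1$. Call the result an *itinerary*. No piece is used twice, and every piece is used except within distance $O_B(C)$ of the ends of the track. The cell has width of order $C/\delta$, so only a fraction $o(1)$ of the slots is lost.

*Step 4: routes.* Discard the itineraries in which more than a fraction $\varepsilon$ of the slots are dummies. They hold $O(n_\Omega/(K\varepsilon))=O(n_\Omega/B)$ slots in expectation.

Consider a remaining itinerary, and let $\theta\in H$ be the type that corresponds to its level. Its customers have $|\hat d_i-\theta|=o(1)$, and their total weight is at least

$$(1-o(1))\,\frac{(1-\varepsilon)(1+3\varepsilon)}{1+\varepsilon}\,C>C.$$

Let the route $R$ visit the longest initial sequence of these customers that satisfies (2). Then $R$ is feasible and

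$$w(R)+\Psi_R(\theta)\ge C-O(1).\tag{A.7}$$

In particular, $R$ contains all but a fraction $O(\varepsilon)$ of the slots of the itinerary.

We now bound $e_R$ with (3). Subdivide the itinerary at its customers. On each segment, let $\alpha$ be $1$ minus twice the fraction of $w(R)$ already collected. During stage $j$, this fraction is within $O(\varepsilon)$ of the interval $[\frac{j-1}{B-1},\frac j{B-1}]$. Hence

$$\Big|\alpha-\frac{B-2j}{B-1}\Big|\le\frac1{B-1}+O(\varepsilon).$$

Charge each segment its length minus $\alpha$ times the change of $|x|$ along it. These charges are non-negative, and by the triangle inequality their sum bounds the sum of the brackets in (3). By (A.3) and (6), the charge of a segment with local displacement $\Delta$, divided by $\ell$, is at most

$$|\Delta|-\frac{B-2j}{B-1}\Delta_u+\Big(\frac1{B-1}+O(\varepsilon)\Big)|\Delta|=\frac B{B-1}\,g_j(\Delta)+O(\varepsilon)|\Delta|\le(1+O(1/B))\,g_j(\Delta).$$

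By (A.7), the last term of (3) is at most

$$\frac{2D_R}C\,\Psi_R(\theta)+O(1/C)\le(1+O(\varepsilon))\,\ell\sum_{i\in R}\psi_{\rho_0}(z_i-\zeta)+O(1/C).$$

Thus $e_R$ is at most $(1+O(1/B))\,\ell$ times the cost of the itinerary, plus $O(1/C)$. There are $O(n/C)$ routes in expectation. Summing over the cells and using (A.4), their expected total excess is at most

$$\big(J(\beta_B)+O(1/B)\big)\,\mathcal E+O(n/C^2).$$

*Step 5: the remaining customers.* By Steps 1, 3 and 4, the routes of a cell serve at least $(1-O(B^{-1/2}))\,n_\Omega$ customers in expectation. By (A.4), the expected number of unserved customers in the whole instance is therefore $O(nB^{-1/2})$. By Lemma 2 and Jensen's inequality, they can be served with expected excess $O(B^{-1/3}\mathcal E)+o(\mathcal E)$. □

## Appendix B. Three examples on the scope of Theorem 1

**Example 1 (short routes).** Assume (H1) and (H2) with $a\equiv1$, and let $C\to\infty$ with $C=o(n^{1/5})$. Fix a small constant $s>0$, and consider a route of type $\theta$ with $C-w(R)\le s$. By (2), $\sum_{i\in R}|\hat d_i-\theta|=O(s)$, and so $C(1-\gamma\theta)=|R|+O(s)$. At least half of its customers have $|\hat d_i-\theta|=O(s/C)$. For them, $C(1-\gamma\hat d_i)$ is within $O(s)$ of an integer, an event of probability $O(s)$.

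Together with (5), this shows that on average at least $n/2$ customers lie on routes with $C-w(R)>s$ and $D_R\ge s$. By (3), each such route has excess at least $2s^2/C$. The expected excess is thus at least of order $n/C^2$, which is much larger than $\mathcal E$.

**Example 2 (long routes).** Assume (H1) and (H2), and let $C/\sqrt n\to\infty$. Then OPT is at least the length of a shortest tour, which is of order $\sqrt n$, while RAD and $\mathcal E$ are both $o(\sqrt n)$. The excess is again much larger than $\mathcal E$.

**Example 3 (partition polytope).** Keep (H3) and bounded positions and demands. Replace $\mathcal D^{card}$ by the partition polytope of Gounaris et al. (2013), with a fixed number $s$ of parts and budget vector $b$. There are then at most $2^s$ types (Pessoa et al. 2018, Lemma 1). Define $w_i$ as the minimum of $Cd_i^\theta/(C-b^\top\theta)$ over the types of positive capacity, where $d_i^\theta$ is now the demand of $i$ in type $\theta$ for that polytope. The zero type shows that $w_i\le\bar d_i+\hat d_i$.

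Group the customers by their minimizing type and partition one tour per group. The excess over the corresponding radial bound is $O(\sqrt n+n/C^2)=o(\mathcal E)$. Deterministic demands are the special case $\hat d=0$.
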